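# The Sharp Trade-off Between Peaking and Noise Amplification for $n$-State Observers with Time- and Error-Dependent Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study observers for a chain of $n\ge2$ integrators that have $n$ states and an arbitrary time- and error-dependent output injection. The prescribed performance observer of Trakas and Bechlioulis has this structure. We require the convergence rate and the componentwise disturbance accuracy of a high-gain observer with time constant $\varepsilon$, through linear estimates that are uniform in the initial time. Under this requirement, a peaking factor of at most $M$ multiplies the worst-case noise gain by at least a constant times $\max_{0\le k<n}(M\varepsilon^{n-k})^{-k}$. For every $M$ above a constant depending only on $n$, a periodic, globally Lipschitz injection attains this bound up to a constant. In particular, keeping the peaking factor bounded as $\varepsilon\to0$ costs a noise factor of exact order $\varepsilon^{-\lfloor n^2/4\rfloor}$. Under the same requirement, injections that are time independent, or linearizable at zero error, retain the full peaking order $\varepsilon^{1-n}$.

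**Index Terms.** High-gain observers; Prescribed performance; Peaking; Measurement noise; Performance limitations.

## I. Introduction

A high-gain observer (HGO) with time constant $\varepsilon$ reconstructs $n-1$ derivatives of a signal without a model. It pays for this in two ways. An initial error can be magnified by a factor of order $\varepsilon^{1-n}$, and measurement noise is magnified by the same order [2], [3]. The first effect, called peaking, is unavoidable with constant linear gains [4], [5].

The standard remedy is to saturate the control [6] or the internal signals of a modified observer. The cascade observer [7] and the low-power peaking-free observer [8] take the second route. Their saturation levels are chosen from known bounds on the signals. Another remedy is to ramp up the gain after start-up, as in [9], which does not protect against a later jump of the signal. Uniformity in the initial time is studied for time-varying differentiators in [10]. Limits on worst-case accuracy under noise are also well developed, from [11] to the recent work [12]. They relate the estimation error to the noise level and the derivative bound, rather than to the peaking factor.

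Trakas and Bechlioulis [1] recently proposed the prescribed performance observer (PPO). It keeps the $n$ states of the HGO but lets the gains vary with time and with the output-estimation error. They observe that its local noise amplification has the order of the HGO, and their controller still saturates the estimate to contain peaking. This raises the question of how much can be gained by any choice of time- and error-dependent gains.

We answer this question up to constants, for observers with this structure that keep the speed and accuracy of the HGO. The contributions are the following.

- We prove a lower bound on the noise gain in terms of the peaking factor. It requires no bound on the size or the slope of the injection.
- We construct an observer that matches the bound for every peaking factor above a constant. It uses no bound on the initial error, the disturbance or the noise. A bounded peaking factor therefore has the exact noise cost $\varepsilon^{-\lfloor n^2/4\rfloor}$.
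- We show that reducing the peaking order requires both time dependence and a lack of linearizability at zero error. No tuning of the PPO that keeps the HGO estimates can reduce it.

To our knowledge, neither side of this trade-off was previously known. Section II states the problem and Section III builds the observer. Section IV proves the two bounds, Section V gives an example, and Section VI concludes.

## II. Problem Statement and Preliminaries

Let $n\ge2$ and let $e=(e_1,\dots,e_n)$ satisfy $\dot e_i=e_{i+1}$, where $e_{n+1}:=\Delta$. Only $e_1+\nu$ is measured. The disturbance $\Delta$ and the noise $\nu$ are measurable and bounded. We consider the observers

$$\dot{\hat e}_i=\hat e_{i+1}+\phi_i(t,e_1+\nu-\hat e_1),\qquad i=1,\dots,n,\qquad \hat e_{n+1}:=0, \tag{1}$$

and write $\tilde e=e-\hat e$.

**Assumption 1.** The injection $\phi(t,\xi)$ is measurable in $t$, continuous in $\xi$, and bounded on bounded sets.

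Fix $\varepsilon\in(0,1]$. The following specifications are imposed on all solutions and all $t\ge s\ge0$.

**(P1) High-gain performance with constants $K,\Gamma$.** For $i=1,\dots,n$,

$$\varepsilon^{i-1}|\tilde e_i(t)|\le K\exp\Big(-\frac{t-s}{\varepsilon}\Big)\max_j\varepsilon^{j-1}|\tilde e_j(s)|+K\varepsilon^n\|\Delta\|_\infty+\Gamma\|\nu\|_\infty .$$

**(P2) Peaking factor $M$.** If $\Delta=\nu=0$, then $\|\tilde e(t)\|\le M\|\tilde e(s)\|$.

Necessarily $K,M\ge1$. The objective is to find the least noise factor $\Gamma$ compatible with a given $M$, when $K$ is independent of $\varepsilon$. We show that it has the order of

$$\Gamma_*(\varepsilon,M):=\max_{0\le k\le n-1}\big(M\varepsilon^{n-k}\big)^{-k}. \tag{2}$$

*Remark 1.* Suppose that the roots of $\lambda^n+\gamma_1\lambda^{n-1}+\dots+\gamma_n$ have real parts below $-1$. Any Hurwitz choice reduces to this case by rescaling $\varepsilon$. The HGO $\phi_i=\gamma_i\varepsilon^{-i}\xi$ then satisfies (P1) with $K,\Gamma$ independent of $\varepsilon$, and (P2) with $M=K\varepsilon^{1-n}$. The PPO has

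$$\phi_i=\gamma_i\varepsilon^{-i}r(t)\operatorname{artanh}\big(\xi/r(t)\big),\qquad r(t)\ge r_\infty=\varepsilon .$$

Its linearization is the HGO, uniformly in $t$, so it satisfies the same estimates for small signals.

*Remark 2.* Specification (P2) concerns errors of every size, created at any time, as happens when a tracked target switches. Fixed saturation levels bound the absolute size of the peak, which is a different requirement.

### A. Notations

We use the maximum norm $\|\cdot\|$ for vectors. The symbol $\|\cdot\|_\infty$ denotes the essential supremum over the time interval under consideration. For $z\in\mathbb R^n$, set

$$z^{[m]}:=(z_1,\dots,z_m),\qquad Y_j:=\max_{j\le i\le n}|z_i| .$$

Positive constants $C$ may change from line to line. They never depend on $\varepsilon$, on $M$, on the parameter $N$ introduced below, or on the signals.

### B. Preliminaries on Scaling and Sublevel Sets

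Measure time in units of $\varepsilon$, and put $z_i=\varepsilon^{i-1}\tilde e_i$, $d=\varepsilon^n\Delta$ and $\psi_i(t,\xi)=\varepsilon^i\phi_i(\varepsilon t,\xi)$. The error dynamics become

$$\dot z_i=z_{i+1}-\psi_i(t,z_1+\nu),\qquad z_{n+1}:=d. \tag{3}$$

Specifications (P1) and (P2) become, respectively,

$$\|z(t)\|\le K\exp(s-t)\|z(s)\|+K\|d\|_\infty+\Gamma\|\nu\|_\infty, \tag{4}$$

$$|z_i(t)|\le M\max_j\varepsilon^{i-j}|z_j(s)|\qquad\text{if } d=\nu=0. \tag{5}$$

We need a perturbed form of the classical van der Corput sublevel estimate (see [13]).

**Lemma 1.** Let $v_1,\dots,v_k$ be absolutely continuous on an interval, and let $A,B,h>0$. Suppose that $\dot v_k\ge A$ a.e. or $\dot v_k\le-A$ a.e., and that $|\dot v_i-v_{i+1}|\le BAh^{k-i}$ a.e. for $i<k$. Then the set $\{|v_1|\le BAh^k\}$ has measure at most $2(B+1)(2^k-1)h$.

*Proof.* The set $\{|v_k|\le(B+1)Ah\}$ is an interval of length at most $2(B+1)h$. This settles $k=1$. For $k>1$, on each of the at most two remaining intervals, $\dot v_{k-1}$ has constant sign and modulus at least $Ah$. Apply the induction hypothesis there, with $Ah$ in place of $A$. ∎

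## III. Observer Design

The observer corrects the derivative estimates only while the measured error lies in a narrow tube around a polynomial. If the higher components of the error match that polynomial, the injection holds the error in the tube and the correction takes effect. If they are too small, the error leaves the tube quickly and little false correction is made. The relative tube width $N\in(0,N_0]$ is the only design parameter. The constant $N_0=N_0(n)\le1$ is fixed in Step 2 below. Throughout,

$$D:=\|d\|_\infty+\|\nu\|_\infty/N .$$

### A. Admissible Blocks

A *block of order $m$* is a family of injections indexed by $N$ and defined on a time interval $[0,P)$ independent of $N$. Each injection is piecewise continuous in $t$, globally Lipschitz in $\xi$, and has $\psi_i=0$ for $i>m$. A block is *admissible* if there are $c\in(0,1)$ and $C$, independent of $N$, with the following properties.

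**(B1)** $|\psi_i(t,\xi)|\le C|\xi|$ for all $i$.

**(B2)** Let $1\le j<n$. If a solution of (3) satisfies $Y_{j+1}\le c\|z\|$ on a subinterval $I$, then

$$\int_I|\psi_i(t,z_1+\nu)|\,dt\le C\Big(N^{1/j}\sup_I\|z\|+D\Big)\qquad\text{for all } i>j.$$

A pause, that is $\psi=0$, is admissible. So is a finite concatenation of admissible blocks.

Admissibility is also preserved by *compression* with a fixed factor $\theta\in(0,1]$, which replaces $\psi_i$ by $\theta^{-i}\psi_i(t/\theta,\xi)$. Indeed, if $z$ solves the compressed system, then

$$z_i'(t):=\theta^{i-1}z_i(\theta t),\qquad i=1,\dots,n+1, \tag{6}$$

solves the original one. Moreover, $Y_{j+1}(z)\le c\theta^{n-1}\|z\|$ implies $Y_{j+1}(z')\le c\|z'\|$.

### B. The Trial Block

Fix $m\in\{2,\dots,n\}$ and $a>0$. The *trial of order $m$ and offset $a$* is defined in three steps.

*Step 1 (reference).* Let $p_i(t)=(1+t)^{m-i}/(m-i)!$ for $i\le m$, and let $p_*=1/(m-1)!$. Then $\dot p_i=p_{i+1}$ for $i<m$, $p_m=1$, and $p_*\le p_i\le2$ on $[0,1]$. Set

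$$R=3^m,\qquad \tau=\frac{p_*}{8m},\qquad \eta=\frac{p_*}{100},\qquad \bar w_i=\eta\Big(\frac\tau R\Big)^{m-i},\qquad \delta=\frac{\bar w_1}{8\cdot6^m}.$$

The trial has $m$ stages, and stage $q$ occupies $[(q-1)\tau,q\tau)$. We write $q'=\min\{q,m-1\}$.

*Step 2 (widths).* In stage $q\le m-1$, set $w_{q+1}=\bar w_{q+1}$, and let $w_q$ decrease linearly from $\bar w_q$ to

$$\underline w_q:=N^{1/q}\,\bar w_{q+1}^{(q-1)/q}R^{(q-1)/2}.$$

Choose $N_0$ so that $\underline w_q\le\bar w_q$ for all $q<m\le n$ and $N\le N_0$. In particular, $N\le\eta$. If $q\ge2$, set

$$w_i=N^{\frac{q-i}{q-1}}\,w_q^{\frac{i-1}{q-1}}\,R^{\frac{(i-1)(q-i)}2},\qquad 1\le i<q. \tag{7}$$

In stage $m$, all widths stay at their last values.

For given $w_q$, formula (7) is the unique positive solution of $w_1=N$ and $w_i^2=Rw_{i-1}w_{i+1}$ for $1<i<q$. The value $\underline w_q$ is the one that (7) assigns to $w_q$ at the start of stage $q+1$. Hence the widths are continuous across stages, and (7) also holds in stage $m$. For $2\le q<m$, we have $w_q^2\ge Rw_{q-1}w_{q+1}$ during stage $q$, with equality at its end.

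With $\omega_i:=w_{i+1}/w_i$, it follows that in stage $q$

$$\omega_i\ge R\,\omega_{i+1}\quad(i<q'),\qquad N\le w_1\le\dots\le w_{q'+1}\le\eta,\qquad |\dot w_i|\le w_{i+1}/R\quad(i\le q'). \tag{8}$$

The last inequality is trivial for $q=m$. For $q<m$ it follows from $|\dot w_i|/w_i\le|\dot w_q|/w_q\le\omega_q/R\le\omega_i/R$. For $q\ge2$, formula (7) also gives

$$w_1=N,\qquad w_{i+1}\le CN^{1-i/(q-1)}\quad(i\le q-1). \tag{9}$$

*Step 3 (injection).* The *levels* are the numbers $L=\pm a4^k$, $k\in\mathbb Z$. The *tube* of $L$ is the set where

$$\sigma_L:=\frac{\xi-Lp_1(t)}{Lw_1(t)}$$

satisfies $|\sigma_L|<2$. In this tube $|\xi/(Lp_1)-1|<0.02$, so different tubes are disjoint. Let $\chi(\sigma)=\min\{1,2-|\sigma|\}$. In stage $q$, and in the tube of $L$, define

$$\psi_i=Lw_{i+1}\,\sigma_L\chi(\sigma_L)\quad(i\le q'),\qquad\qquad \psi_m=\delta L\chi(\sigma_L)\quad\text{if }q=m. \tag{10}$$

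In all other cases $\psi_i=0$.

In the tube of $L$ we have $|\psi_i|\le\eta|L|\le|\xi|$. The injection is globally Lipschitz in $\xi$, with constant at most $2/N$. Moreover, $\xi\,\psi_m(t,\xi)\ge0$.

The first lemma shows that a matching error is corrected.

**Lemma 2.** Suppose that, for some level $L$,

$$\|z^{[m]}(0)-Lp(0)\|\le\delta|L|,\qquad\|z_{m+1}\|_\infty\le\delta|L|,\qquad\|\nu\|_\infty\le\delta N|L|.$$

Then the integral of $\psi_m$ over the trial equals $\delta\tau L$.

*Proof.* It suffices to show that $|\sigma_L|\le1$ at $\xi=z_1+\nu$ for almost all times. Put $v_i=z_i/L-p_i$ and $u_i=v_i/w_i$. In stage $q$, define

$$g_i=u_{i+1}-u_i\quad(i<q'),\qquad g_{q'}=-u_{q'},\qquad b=2^{q'}6^{-m}.$$

We prove by a first-exit argument that

$$|g_i|\le3^ib,\qquad i\le q'. \tag{11}$$

This holds at $t=0$, since $|u_1(0)|\le\delta/\bar w_1$.

*Phase A (dynamics while (11) holds).* For $i\le q'$ we have $|u_i|\le\frac32 3^{q'}b\le\frac14$. Hence $|\sigma_L|\le\frac14+\delta<1$.

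The channels $i>q'$ have so far been idle, except for channel $m$ in stage $m$, where $|\psi_m|\le\delta|L|$. The trial lasts less than one time unit, so $|v_{q'+1}|\le3\delta+\delta$. Thus $|u_{q'+1}|\le4\delta/\bar w_1\le b/4$.

Let $S_i=g_1+\dots+g_i$. Then $S_i=u_{i+1}-u_1$ for $i<q'$, and $S_{q'}=-u_1$. From (3) and (10),

$$\dot u_i=\omega_i(S_i+\pi_i),\qquad \pi_i=-\frac{\nu}{Lw_1}-\frac{\dot w_i}{w_{i+1}}u_i+\mathbf 1_{\{i=q'\}}u_{q'+1}.$$

By (8) and $R\ge3^{q'+1}$, we get $|\pi_i|\le b/4+b/2+b/4=b$.

*Phase B (no exit within a stage).* On the face $g_i=3^ib$, we have $S_i+\pi_i\ge(3^i+1)b/2$. If $i<q'$, we also have $|S_{i+1}+\pi_{i+1}|\le3^{i+2}b/2$. Since $\omega_{i+1}\le\omega_i/9$,

$$\dot g_i=\omega_{i+1}(S_{i+1}+\pi_{i+1})-\omega_i(S_i+\pi_i)\le-\omega_ib/2 .$$

For $i=q'$, the first term is absent and the same bound holds. The opposite faces are symmetric.

*Phase C (change of stage).* When $q'$ increases from $q$ to $q+1$, the number $b$ doubles. The coordinate $g_q$ changes by $u_{q+1}$, and the new coordinate is $g_{q+1}=-u_{q+1}$. Both have modulus at most a quarter of the old value of $b$, so (11) persists. Nothing in (11) changes on entering stage $m$. ∎

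The second lemma limits the false corrections.

**Lemma 3.** Every trial is admissible, with $c=p_*/8$.

*Proof.* Property (B1) was noted in Step 3. For (B2), we may assume that $I$ lies within one stage $q$. We may also assume $j<q$, since otherwise all channels $i>j$ are idle. Thus $q\ge2$ and (9) applies.

*Phase A (localization).* Let $Z=\sup_I\|z\|$. If $Z\le D$, then (B1) gives the claim. Assume $D<Z$. Then $\|\dot z\|\le3Z$, and hence $\|z\|\ge Z/2$ on $I$.

The levels with $|L|\le D$ contribute at most $D$ in total to the integral. Fix a level with $|L|>D$ whose tube is visited, and put $v=z^{[m]}-Lp$. In that tube,

$$|v_1|\le2N|L|+ND\le3N|L|. \tag{12}$$

This implies $|L|\le2Z/p_*$, and so $\|\dot v\|\le7Z/p_*$ on $I$.

Divide $I$ into at most $CZ/|L|$ intervals, on each of which $v$ varies by at most $\eta|L|$. Let $J$ be one of them, and suppose that the tube of $L$ is visited at $t_0\in J$. On $J$ we have $|z_1+\nu-Lp_1|\le5\eta|L|$, so no other tube is visited. Consequently,

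$$|\psi_i|\le|L|w_{i+1}\le\eta|L|\quad\text{on }J,\qquad i\le q-1. \tag{13}$$

*Phase B (one component does not match).* Let $A=\max\{p_*|L|/2,\ p_*Z/16\}$. We claim that $|v_l(t_0)|\ge A$ for some $l\le j+1$.

Suppose first that $\|z(t_0)\|\ge4|L|$. This norm is attained at an index $l\le j$. Then $|v_l(t_0)|\ge\|z(t_0)\|/2\ge A$.

Suppose next that $\|z(t_0)\|<4|L|$. Then $|L|>Z/8$ and $|z_{j+1}(t_0)|\le p_*|L|/2$. Hence $|v_{j+1}(t_0)|\ge p_*|L|/2=A$.

By (12), $l\ne1$. Put $k=l-1$, so that $1\le k\le j\le q-1$. Since $A\ge50\eta|L|$, the derivative $\dot v_k=v_{k+1}-\psi_k$ has constant sign and modulus at least $A/2$ on $J$.

*Phase C (time spent in the tube).* Let $h=(N|L|/A)^{1/k}\le1$. For $i<k$, relations (9) and (13), together with $A\ge p_*|L|/2$, give

$$|\dot v_i-v_{i+1}|\le C|L|N^{1-i/k}\le CAh^{k-i}.$$

Inequality (12) reads $|v_1|\le3Ah^k$. By Lemma 1, the time spent in the tube during $J$ is at most $Ch\le C(N|L|/Z)^{1/j}$.

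The level $L$ therefore contributes at most

$$C\,\frac Z{|L|}\cdot|L|\cdot\Big(\frac{N|L|}Z\Big)^{1/j}=CZN^{1/j}\Big(\frac{|L|}Z\Big)^{1/j}.$$

The sum over the levels with $|L|\le2Z/p_*$ is a geometric series, bounded by $CZN^{1/j}$. ∎

### C. A Contracting Block

**Lemma 4.** For every $m\le n$ and $\kappa\in(0,1]$, there are an admissible block of order $m$ and duration $P\le\kappa$, and a constant $C_\kappa$ independent of $N$, such that every solution satisfies

$$\|z^{[m]}(P)\|\le\kappa\big(\|z^{[m]}(0)\|+\|z_{m+1}\|_\infty\big)+C_\kappa\|\nu\|_\infty/N. \tag{14}$$

*Proof.* For $m=1$, take $P=\kappa$ and $\psi_1=\lambda\xi$ with $\lambda$ large. Property (B2) is then trivial. Let $m\ge2$ and assume the statement for $m-1$.

*Phase A (schedule).* Choose $Q$ so large that every $\zeta\ne0$ satisfies $|\zeta/L-1|\le\delta/8$ for some level $L$ of one of the offsets $a_\ell=4^{\ell/Q}$, $\ell=1,\dots,Q$. Let $\mathcal B$ be the block of order $m-1$ given by the induction hypothesis, with a parameter $\kappa_0\le1$ to be chosen.

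For $\ell=1,\dots,Q$ in turn, run $\mathcal B$, then a pause of unit length, then the trial of order $m$ and offset $a_\ell$. Finish with one more copy of $\mathcal B$. The resulting block $\mathcal Q$ is admissible. Put

$$G=\|z_{m+1}\|_\infty+(1+C_{\kappa_0})\|\nu\|_\infty/N,\qquad E=\kappa_0\|z^{[m]}(0)\|+G .$$

Until $\kappa_0$ is fixed, all constants $C$ are independent of it.

At every junction of the schedule, $\|z^{[m]}\|\le C(\|z^{[m]}(0)\|+G)$. For the copies of $\mathcal B$, this follows from the induction hypothesis and $\dot z_m=z_{m+1}$. For pauses and trials, it follows from

$$\|\dot z^{[m]}\|\le2\|z^{[m]}\|+G. \tag{15}$$

Applying the induction hypothesis again gives $\|z^{[m-1]}\|\le CE$ after every copy of $\mathcal B$.

Let $\zeta_\ell$ be the value of $z_m$ after the $\ell$th copy of $\mathcal B$. A unit pause maps $(0,\dots,0,1)\in\mathbb R^m$ to $p(0)$ when $z_{m+1}=0$. Hence, at the start of the $\ell$th trial,

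$$\|z^{[m]}-\zeta_\ell\,p(0)\|\le CE. \tag{16}$$

*Phase B (no trial does harm, and one makes progress).* A trial lasts $p_*/8$. By (15) and (16), throughout the $\ell$th trial,

$$\|z^{[m]}-\zeta_\ell\,p(0)\|\le p_*|\zeta_\ell|/2+CE .$$

If $E$ is at most a sufficiently small constant times $|\zeta_\ell|$, both $z_1+\nu$ and $z_m$ keep the sign of $\zeta_\ell$. The injection $\psi_m$ then cannot increase $|z_m|$, and

$$|\zeta_{\ell+1}|\le|\zeta_\ell|+CE. \tag{17}$$

Otherwise $|\zeta_\ell|\le CE$, and (17) follows directly from the preceding bound.

We claim that, with $\vartheta=\delta\tau/2$,

$$|\zeta_{Q+1}|\le(1-\vartheta)|\zeta_1|+CE. \tag{18}$$

By (17), we may assume that $\zeta_1\ne0$ and that $E/|\zeta_1|$ is below any fixed small constant. Choose $\ell$ and a level $L$ of offset $a_\ell$ with $|\zeta_1/L-1|\le\delta/8$.

If $|\zeta_\ell|\le(1-\delta/8)|\zeta_1|$, then (17) gives (18). Otherwise, (17) shows that $|\zeta_\ell|/|\zeta_1|$ is within $\delta/8$ of one. After changing the sign of $L$ if necessary, $|\zeta_\ell/L-1|\le\delta/2$. By (16), Lemma 2 applies to the $\ell$th trial, and

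$$|\zeta_{\ell+1}|\le|\zeta_\ell|-\delta\tau|L|+CE.$$

Since $|L|\ge|\zeta_1|/2$, inequality (18) follows from (17).

*Phase C (repetition and compression).* At the end of $\mathcal Q$,

$$\|z^{[m]}\|\le(1-\vartheta+C\kappa_0)\|z^{[m]}(0)\|+CG .$$

Fix $\kappa_0$ with $C\kappa_0\le\vartheta/2$. Repeat $\mathcal Q$ a total of $k$ times and compress with $\theta=k^{-2}$. The new block is admissible and lasts at most $C/k$. By (6), at its end,

$$\|z^{[m]}\|\le\theta^{1-m}(1-\vartheta/2)^k\|z^{[m]}(0)\|+C\theta\|z_{m+1}\|_\infty+C\theta^{1-m}\|\nu\|_\infty/N,$$

with $C$ independent of $k$. A sufficiently large $k$, independent of $N$, gives (14). ∎

## IV. Main Results

### A. The Lower Bound

**Theorem 1.** Let $n\ge2$ and $\varepsilon\in(0,1]$. If the observer (1) satisfies Assumption 1, (P1) and (P2), then

$$\Gamma\ge\tfrac12(K+1)^{-n}\,\Gamma_*(\varepsilon,M).$$

The proof uses noise to make two trajectories indistinguishable, a standard device in differentiation theory [11], [12]. Here the second trajectory is restarted repeatedly, with the higher components of the error erased.

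*Proof.* By (5), $\psi(t,0)=0$ a.e. Thus $z\equiv(1,0,\dots,0)$ solves (3) with $\nu\equiv-1$ and $d=0$. Letting $t\to\infty$ in (4) gives $\Gamma\ge1$, which covers $k=0$ in (2).

Fix $1\le k<n$, and put

$$h=\big(2(K+1)\Gamma\big)^{-1/k}\le1 .$$

Take $z(0)=0$ and $d\equiv1$. On the successive intervals $[\ell h,(\ell+1)h)$, we construct a noise and a solution with $|\nu|\le1/\Gamma$ and $\|z\|\le K+1$.

Suppose that this has been done up to time $\ell h$. Let $y$ solve (3) with $d=\nu=0$, starting from

$$y(\ell h)=(z_1,\dots,z_k,0,\dots,0)(\ell h).$$

By (5), it exists for all later times. Let $\pi$ solve $\dot\pi_i=\pi_{i+1}$ with $\pi_{n+1}=1$ and $\pi(\ell h)=z(\ell h)-y(\ell h)$. On the next interval, set

$$z=y+\pi,\qquad\nu=-\pi_1 .$$

Then $z_1+\nu=y_1$, so $z$ solves (3) with $d=1$. Moreover,

$$|\nu|\le(K+1)\sum_{i=k}^n\frac{h^i}{i!}\le2(K+1)h^k=\frac1\Gamma .$$

Applying (4) from time zero gives $\|z\|\le K+1$, which completes the inductive step.

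By (5), $|y_n|\le(K+1)M\varepsilon^{n-k}$. Hence, for every $\ell$,

$$z_n((\ell+1)h)-z_n(\ell h)=h+y_n((\ell+1)h)\ge h-(K+1)M\varepsilon^{n-k}.$$

Since $z_n$ is bounded, $h\le(K+1)M\varepsilon^{n-k}$. Substituting the value of $h$ yields

$$\Gamma\ge\tfrac12(K+1)^{-k-1}\big(M\varepsilon^{n-k}\big)^{-k}. \qquad∎$$

*Remark 3.* The same proof works with $d\equiv\alpha$ for any $\alpha>0$, with all amplitudes multiplied by $\alpha$. Theorem 1 therefore remains true if $\phi$ is defined, and (P1) and (P2) hold, only for sufficiently small signals. In particular, it covers barrier-type injections such as the PPO.

### B. Attainment of the Bound

**Theorem 2.** For every $n\ge2$, there are constants $K,M_0,C$, depending only on $n$, with the following property. For all $\varepsilon\in(0,1]$ and $M\ge M_0$, some observer (1) satisfies (P1) with $\Gamma\le C\,\Gamma_*(\varepsilon,M)$, and satisfies

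$$\|\tilde e(t)\|\le M\|\tilde e(s)\|+C\Big(1+\ln\frac1\varepsilon\Big)\Big(\varepsilon\|\Delta\|_\infty+\Gamma_*(\varepsilon,M)\,\varepsilon^{1-n}\|\nu\|_\infty\Big) \tag{19}$$

for all $t\ge s\ge0$. In particular, it satisfies (P2). Its injection is periodic and piecewise continuous in time, and globally Lipschitz in the error.

*Proof.* It suffices to treat $1\le M\le\varepsilon^{1-n}$ and to prove (19) with first term $C_1M\|\tilde e(s)\|$, where $C_1=C_1(n)\ge1$. The theorem then follows with $M_0=C_1$, by applying this statement to $\min\{M/C_1,\varepsilon^{1-n}\}$. Here we use $\Gamma_*(\varepsilon,M/C_1)\le C_1^n\Gamma_*(\varepsilon,M)$ and $\Gamma_*(\varepsilon,\varepsilon^{1-n})=1$.

Set

$$\mu=M\varepsilon^{n-1}\in[\varepsilon^{n-1},1],\qquad N=N_0/\Gamma_*(\varepsilon,M),\qquad T=1+\ln(1/\mu).$$

By (2),

$$N^{1/j}\varepsilon^{j-1}\le\mu\quad(1\le j<n),\qquad\qquad T\le n\big(1+\ln(1/\varepsilon)\big)\le n/\varepsilon. \tag{20}$$

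In particular, $N\le\mu$. Let $\psi$ be the periodic repetition of the block of Lemma 4 with $m=n$ and $\kappa=1/2$. Let $c$ be its constant in (B2).

*Phase A (high-gain performance).* The period is at most $1/2$. Iterate (14) over complete periods, and use (B1) and Gronwall's inequality on the two incomplete ones. This gives

$$\|z(t)\|\le K\exp(s-t)\|z(s)\|+KD,\qquad t\ge s, \tag{21}$$

with $K=K(n)$. Thus (P1) holds with $\Gamma=K/N$.

*Phase B (false corrections).* All estimates are uniform in the initial time, so we relabel it as $0$. Put $X=\|\tilde e(0)\|+TD/\mu$. Then $|z_j(0)|\le X\varepsilon^{j-1}$ and $TD\le\mu X$. We shall prove

$$|z_i(t)|\le C\mu\,\varepsilon^{i-n}X,\qquad t\ge0. \tag{22}$$

For $t\ge T$, this follows from (21), which gives $\|z(t)\|\le2K\mu X$.

Let $t_j$ be the first time in $[0,T]$ at which $Y_j\ge c\|z\|$, and let $t_j=T$ if there is no such time. Then $0=t_1\le\dots\le t_n\le T$. Put $y_j=\max_{[0,t_j]}Y_j$. If $t_j<T$, then (21) gives

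$$\|z(t)\|\le(K/c)\,y_j\exp(t_j-t)+KD,\qquad t\ge t_j. \tag{23}$$

On $[t_j,t_{j+1})$ we have $Y_{j+1}<c\|z\|$. Apply (B2) period by period and sum, using (23). For every $l>j$,

$$\int_{t_j}^{t_{j+1}}|\psi_l|\,dt\le C\big(N^{1/j}y_j+TD\big).$$

Consequently, for $l\ge i$,

$$\int_0^{t_i}|\psi_l|\,dt\le CB_i,\qquad B_i:=\mu X+\sum_{j<i}N^{1/j}y_j. \tag{24}$$

*Phase C (closing the estimate).* Apply variation of constants to the components $i,\dots,n$ of (3) on $[0,t_i]$. By (20), their free response is at most $X\varepsilon^{i-1}\exp(\varepsilon T)\le CX\varepsilon^{i-1}$. By (24) and $TD\le B_i$, their forced response is at most $CT^{n-i}B_i$. Hence

$$y_i\le C\big(X\varepsilon^{i-1}+T^{n-i}B_i\big). \tag{25}$$

For $i<n$, relations (20) and (25) give

$$N^{1/i}y_i\le C\big(\mu X+\mu^{1/i}T^{n-i}B_i\big)\le CB_i,$$

because $\mu^{1/i}(1+\ln(1/\mu))^{n-i}$ is bounded on $(0,1]$. Thus $B_{i+1}\le CB_i$. Since $B_1=\mu X$, we get $B_i\le C\mu X$ for all $i$.

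Substitute this into (25), and use $\mu\ge\varepsilon^{n-1}$ and $T\le n/\varepsilon$. The result is $y_i\le C\mu\varepsilon^{i-n}X$. This proves (22) on $[0,t_i]$, and (23) extends it to $[t_i,T]$.

In the original variables, (22) reads

$$\|\tilde e(t)\|\le CMX=CM\|\tilde e(0)\|+CT\varepsilon^{1-n}D .$$

Since $D=\varepsilon^n\|\Delta\|_\infty+\Gamma_*\|\nu\|_\infty/N_0$, this is the required estimate. ∎

**Corollary 1.** Fix $n\ge2$, a sufficiently large $K$, and $\beta\in[0,n-1]$. Consider the observers (1) that satisfy Assumption 1, (P1), and (P2) with $M=M_0\varepsilon^{-\beta}$. As $\varepsilon\to0$, the infimum of $\Gamma$ over these observers has exact order

$$\varepsilon^{-\max_{0\le k<n}k(n-\beta-k)} .$$

For integer $\beta$, this order is $\varepsilon^{-\lfloor(n-\beta)^2/4\rfloor}$. For a bounded peaking factor, $\beta=0$, it is $\varepsilon^{-\lfloor n^2/4\rfloor}$.

*Proof.* Combine Theorems 1 and 2 with (2). ∎

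### C. Time-Independent and Linearizable Injections

The injection of Theorem 2 varies in time, and its tubes accumulate at zero error. The next result shows that time dependence and irregularity at zero are both necessary.

**Theorem 3.** Let the observer (1) satisfy Assumption 1, (P1) and (P2), with any $\Gamma$. Suppose that one of the following holds.

1. The injection does not depend on time.
2. As $\xi\to0$, $\phi(t,\xi)=\Lambda(t)\xi+o(\xi)$ uniformly on bounded time intervals, with $\Lambda$ locally bounded.

Then $M\ge\varepsilon^{1-n}/(4K^2)$.

*Proof.* Let $T=\ln(2K)$.

*Case 1.* For every $\xi$, the constant vector $(\xi,\psi_1(\xi),\dots,\psi_{n-1}(\xi))$ solves (3) with $d=\psi_n(\xi)$ and $\nu=0$. Letting $t\to\infty$ in (4) gives

$$|\xi|\le K|\psi_n(\xi)|,\qquad\|\psi(\xi)\|\le K|\psi_n(\xi)| .$$

In particular, $\psi_n$ has constant sign on $\xi>0$.

Start from $z(0)=(1,0,\dots,0)$ with $d=\nu=0$. By (4), $z_1$ first reaches $1/2$ at some time $t_*\le T$. By (5),

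$$\int_0^{t_*}|\psi_n|\,dt=|z_n(t_*)|\le M\varepsilon^{n-1}.$$

Variation of constants now gives

$$\tfrac12=|z_1(t_*)-1|\le\exp(T)\int_0^{t_*}\|\psi\|\,dt\le2K^2M\varepsilon^{n-1}.$$

*Case 2.* Let $\Phi$ be the transition matrix of the linearization of (3) at zero, with $d=\nu=0$. Letting the initial error tend to zero in (4) and (5) gives

$$|\Phi_{nn}(T,0)|\le\tfrac12,\qquad|\Phi_{n1}(T,s)|\le M\varepsilon^{n-1}\quad(0\le s\le T).$$

The injection affects only the first column of the system matrix. Hence $\partial_s\Phi_{nj}(T,s)=-\Phi_{n,j-1}(T,s)$ for $j\ge2$.

The function $f(s)=\Phi_{nn}(T,s)$ therefore satisfies $f(T)=1$, $f^{(k)}(T)=0$ for $1\le k<n$, and $|f^{(n-1)}|\le M\varepsilon^{n-1}$. By Taylor's formula,

$$\tfrac12\le|f(0)-1|\le\frac{T^{n-1}}{(n-1)!}M\varepsilon^{n-1}\le2KM\varepsilon^{n-1}. \qquad∎$$

*Remark 4.* Case 2 is a time-varying counterpart of the classical peaking bounds [4], [5]. Its proof uses only small signals. It therefore applies to the PPO for every choice of $\gamma_i$ and $r(t)$ for which (P1) holds locally.

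## V. Illustrative Example

Take $n=4$, the order of the flexible-joint robot considered in [1]. Corollary 1 gives the following exact orders. The last column is the resulting coefficient of $\|\nu\|_\infty$ in the bound (P1) on $|\tilde e_4|$.

| Peaking factor $M$ | Least noise factor $\Gamma$ | $\Gamma\varepsilon^{-3}$ |
|---|---|---|
| $\varepsilon^{-3}$ (HGO, and PPO locally) | $1$ | $\varepsilon^{-3}$ |
| $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-4}$ |
| $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-5}$ |
| $1$ | $\varepsilon^{-4}$ | $\varepsilon^{-7}$ |

In the first three rows, the product $M\Gamma$ has order $\varepsilon^{-3}$. In the last row, the term $k=2$ dominates (2), and removing the final power of peaking costs two powers of noise gain.

## VI. Conclusions

For $n$-state observers with time- and error-dependent output injection that satisfy the high-gain estimate (P1), we determined the least noise factor compatible with each sufficiently large peaking factor, up to constants. The HGO and, for small signals, the PPO lie at one end of this trade-off. Their peaking order cannot be reduced without increasing their noise order. At the other end, a bounded peaking factor costs exactly the order $\varepsilon^{-\lfloor n^2/4\rfloor}$.

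The matching observer is meant to establish sharpness. Its constants are very large, and we do not propose it as a practical design. The results concern worst-case estimation with the structure (1). They do not cover additional observer states, weaker accuracy for $\tilde e_1$, or stochastic noise.
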